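# The viscosity approximation method in Hadamard spaces without the range condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heydari, Khadem and Ranjbar proved that the viscosity approximation method converges to a zero of a monotone operator on a Hadamard space. They assumed the range condition and a contraction coefficient $\kappa<1/2$. We keep their control conditions and the existence of a zero, but replace the range condition by the requirement that the iterates exist. We prove strong convergence for $\kappa<1/\sqrt2$. The limit is a zero if the operator is maximal monotone. For every $\kappa\in(4/5,1)$, we construct a Hadamard space, a maximal monotone operator with a zero and a $\kappa$-contraction for which all iterates exist but no subsequence converges strongly. The construction works for all parameters that also satisfy a mild growth condition, including $\alpha_n=1/(n+1)$, $\lambda_n=n$. The method therefore has a critical contraction coefficient in $[1/\sqrt2,4/5]$, whose exact value we leave open. In Hilbert spaces and locally compact Hadamard spaces, every $\kappa<1$ gives convergence.

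**Keywords:** Hadamard space, viscosity approximation method, monotone operator, range condition, counterexample

**2020 MSC:** Primary 47H05; Secondary 47J25, 53C23, 65K05

## 1 Introduction

Let $A$ be a monotone operator with resolvents $J^A_\lambda$, and consider the inclusion
$$0\in Ax. \tag{1.1}$$
In Hilbert spaces, Kamimura and Takahashi [8] obtained a strongly convergent method for (1.1) by averaging each proximal step with a fixed anchor. Following Moudafi's viscosity idea [13], Takahashi [18] replaced the anchor by the value of a contraction.

Khatibzadeh and Ranjbar [9, 14] developed the theory of resolvents in Hadamard spaces. In that setting, Heydari, Khadem and Ranjbar [7] studied
$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)J^A_{\lambda_n}x_n , \tag{1.2}$$
where $f$ is a $\kappa$-contraction, $\alpha_n\in(0,1)$, and
$$C1:\ \alpha_n\to0,\qquad C2:\ \sum_n\alpha_n=\infty,\qquad C3:\ \inf_n\lambda_n>0 .$$
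Their Theorem 3.1 gives strong convergence to a solution of (1.1), when one exists, under two further hypotheses. One is $\kappa<1/2$. The other is the *range condition*, which requires every resolvent to be defined on the whole space.

When the range condition holds, the bound $1/2$ can be replaced by $1$. This follows from the theorems for a fixed anchor [14, 16] and Suzuki's reduction [17], which Kohlenbach and Pinto [10] carried over to geodesic spaces. See [6] for quantitative results.

The range condition is a more serious assumption. In a Hilbert space it only serves to guarantee that the iterates exist. Once they exist, one can pass to a maximal monotone extension of $A$, which has the same iterates and satisfies the range condition by Minty's theorem [12]. This argument fails in Hadamard spaces. Chaipunya [4] has recently exhibited a monotone operator none of whose monotone extensions satisfies the range condition. Moreover, [7, Theorem 4.8] applies (1.2) to operators that need not satisfy it, as [7, Proposition 4.7] shows.

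We therefore ask whether (1.2) converges whenever its iterates exist. The answer depends on $\kappa$.

* Under $C1$–$C3$, if $A$ has a zero and $\kappa<1/\sqrt2$, the iterates converge strongly (Theorem 3.2). This covers all the coefficients allowed in [7].
* If $4/5<\kappa<1$, they can fail to have a convergent subsequence, even when $A$ is maximal monotone and has a zero (Theorem 3.4). This happens for all parameters satisfying $C1$–$C3$ and the growth condition $C4$ below.

Thus, without the range condition, a restriction of the kind imposed in [7] is necessary. We know of no earlier example of such a threshold for the viscosity method in Hadamard spaces.

The convergence proof uses the classical device of minimizing a generalized limit of squared distances, as in Saejung [15]. The counterexample exploits the nonconvexity of metric half-spaces. Gluing constructions exhibiting this and related phenomena appear in Espínola and Fernández-León [5] and in Lytchak and Petrunin [11].

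Section 2 collects the tools. Section 3 contains the convergence theorem and the counterexample. Section 4 treats maximal monotone operators, nonconvex minimization and fixed points.

## 2 Preliminaries

A *Hadamard space* is a complete geodesic space $(X,d)$ in which
$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y). \tag{2.1}$$
Here $tx\oplus(1-t)y$ is the point of $[x,y]$ at distance $t\,d(x,y)$ from $y$. A *$\kappa$-contraction* is a $\kappa$-Lipschitz self-map with $0<\kappa<1$.

We use the following standard facts from [3].

* The metric is convex.
* Finite $\ell^2$-products of Hadamard spaces are Hadamard spaces. So is the completion of an increasing union of isometrically embedded Hadamard spaces.
* The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies
$$d^2(x,k)\ge d^2(x,P_Kx)+d^2(P_Kx,k)\qquad(k\in K). \tag{2.2}$$

**Theorem 2.1** (Reshetnyak; see [3, Theorem II.11.1]). Gluing two Hadamard spaces along isometric nonempty closed convex subsets gives a Hadamard space. Both pieces embed isometrically. If $x$ and $y$ lie in different pieces, then $d(x,y)$ is the infimum of $d(x,z)+d(z,y)$ over the common subset.

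The quasilinearization of Berg and Nikolaev [2] is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big[d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big].$$
It is additive under concatenation of vectors and over the factors of a product. It satisfies the Cauchy–Schwarz inequality $|\langle\overrightarrow{ab},\overrightarrow{xy}\rangle|\le d(a,b)d(x,y)$.

The dual $X^*$ of Ahmadi Kakavandi and Amini [1] consists of the classes $x^*=[t\overrightarrow{ab}]$, acting by $\langle x^*,\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. We write $\|x^*\|=|t|d(a,b)$.

**Definition 2.2.** An operator $A:X\to2^{X^*}$ is *monotone* if
$$\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0\qquad(x^*\in Ax,\ y^*\in Ay).$$
It is *maximal* if it has no proper monotone extension. Its resolvent is defined by
$$y\in J_\lambda^Ax\iff[\lambda^{-1}\overrightarrow{yx}]\in Ay.$$
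An *orbit* is a sequence $(x_n)$ such that $J^A_{\lambda_n}x_n$ exists and (1.2) holds for every $n\ge1$.

For monotone $A$, the resolvent is single-valued and nonexpansive on its domain, and its fixed points are the zeros of $A$ [9, Theorem 3.9]. If $y=J_\lambda^Ax$ and $q^*\in Aq$, monotonicity and Cauchy–Schwarz give
$$d^2(y,q)+d^2(x,y)\le d^2(x,q)+2\lambda\|q^*\|\,d(y,q). \tag{2.3}$$

**Definition 2.3.** The operator $A$ is *closed at zero* if $q_k\to q$, $q_k^*\in Aq_k$ and $\|q_k^*\|\to0$ imply $0\in Aq$.

A maximal monotone operator is closed at zero, since passing to the limit shows that $(q,0)$ can be added to its graph.

For a proper function $g$, not necessarily convex, put
$$\partial g(x)=\{x^*:\ g(y)\ge g(x)+\langle x^*,\overrightarrow{xy}\rangle\text{ for all }y\in X\}.$$
This operator is monotone, and its zeros are the minimizers of $g$. It is closed at zero if $g$ is lower semicontinuous.

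A *mean* is a positive linear functional $\mu$ on $\ell^\infty$ with $\mu(1)=1$. We write $\mu_k(a_k)$ for its value at $(a_k)$.

**Lemma 2.4.** Let $(q_k)$ be bounded, let $\mu$ be a mean, and put $Q(x)=\mu_kd^2(x,q_k)$. Then $Q$ is Lipschitz on bounded sets and has a unique minimizer $p$. Moreover,
$$Q(x)\ge Q(p)+d^2(x,p)\qquad(x\in X).$$

*Proof.* The Lipschitz property follows from the triangle inequality. Inequality (2.1) holds with $Q$ in place of $d^2(\cdot,z)$. Taking $t=1/2$ shows that minimizing sequences are Cauchy, so a minimizer $p$ exists. Now apply the same inequality to $tx\oplus(1-t)p$, subtract $Q(p)$, divide by $t$ and let $t\to0$. $\square$

## 3 The viscosity method without the range condition

### 3.1 Convergence

In this subsection $A$ is monotone with a zero, $f$ is a $\kappa$-contraction, $C1$–$C3$ hold, and $(x_n)$ is an orbit. Put
$$y_n=J^A_{\lambda_n}x_n,\qquad r_n=d(x_n,y_n),\qquad y_n^*=[\lambda_n^{-1}\overrightarrow{y_nx_n}]\in Ay_n.$$
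For a zero $z$, (2.3) gives $d(y_n,z)\le d(x_n,z)$. Hence
$$d(x_{n+1},z)\le(1-(1-\kappa)\alpha_n)d(x_n,z)+\alpha_nd(f(z),z). \tag{3.1}$$
It follows that $(x_n)$, $(y_n)$ and $(f(x_n))$ are bounded.

Call a function $Q$ of the form in Lemma 2.4 *admissible* if
$$Q(y_n)+r_n^2\le Q(x_n)\qquad\text{for all }n.$$
By (2.3), $d^2(\cdot,z)$ is admissible for every zero $z$.

The function $\mu_kd^2(\cdot,x_k)$ is also admissible whenever $\mu_k(r_k)=0$. Indeed, it then equals $\mu_kd^2(\cdot,y_k)$, and $\mu_k\|y_k^*\|=0$ by $C3$. For fixed $n$, we apply $\mu_k$ to (2.3) with $x=x_n$, $y=y_n$ and $q=y_k$.

Finally, put
$$\Psi_Q(x)=Q(f(x))-Q(x)-d^2(x,f(x)).$$

**Lemma 3.1.** There is a constant $C$ such that, for every admissible $Q$ and every $n$ with $\alpha_n\le1/2$,
$$Q(x_{n+1})-Q(x_n)+\tfrac14r_n^2\le\alpha_n\Psi_Q(x_n)+C\alpha_n^2. \tag{3.2}$$

*Proof.* By (2.1) and admissibility,
$$Q(x_{n+1})\le\alpha_nQ(f(x_n))+(1-\alpha_n)(Q(x_n)-r_n^2)-\alpha_n(1-\alpha_n)d^2(f(x_n),y_n).$$
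Let $D$ bound all the distances $d(f(x_n),x_n)$ and $d(f(x_n),y_n)$. The last term, with its sign, is at most
$$-\alpha_nd^2(f(x_n),x_n)+2D\alpha_nr_n+D^2\alpha_n^2.$$
Since $2D\alpha_nr_n\le r_n^2/4+4D^2\alpha_n^2$, the assertion holds with $C=5D^2$. $\square$

**Theorem 3.2.** Let $X$ be a Hadamard space, $A$ a monotone operator with $A^{-1}(0)\ne\emptyset$, and $f$ a $\kappa$-contraction. Assume $C1$–$C3$ and one of the following:

(i) $\kappa<1/\sqrt2$;

(ii) $X$ is locally compact;

(iii) there is a nonexpansive $T:X\to X$ whose fixed points are zeros of $A$ and which satisfies $d(q,Tq)\le\|q^*\|$ whenever $q^*\in Aq$.

Then every orbit converges strongly to a point $p$ satisfying
$$\langle\overrightarrow{pf(p)},\overrightarrow{zp}\rangle\ge0\qquad(z\in A^{-1}(0)). \tag{3.3}$$
If $A$ is closed at zero, then $p\in A^{-1}(0)$. In that case $p$ is the only zero satisfying (3.3), and it is the unique zero nearest to $f(p)$.

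*Proof.* **Step 1: averaging.** Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and define the mean
$$M_n(a_n)=\lim_{N\to\mathcal U}\frac{\sum_{n\le N}\alpha_na_n}{\sum_{n\le N}\alpha_n}.$$
By $C1$ and $C2$, $\sum_{n\le N}\alpha_n^2=o(\sum_{n\le N}\alpha_n)$. Summing (3.2) therefore gives
$$M_n\Psi_Q(x_n)\ge0\qquad\text{for every admissible }Q. \tag{3.4}$$
The same summation, with $Q=d^2(\cdot,z)$ for a zero $z$, gives $\sum_{n\le N}r_n^2=O(\sum_{n\le N}\alpha_n)$. By Cauchy–Schwarz for finite sums, $M_n(r_n)=0$.

Hence $Q_0=M_nd^2(\cdot,x_n)$ is admissible. Let $p$ be its minimizer and put $\rho^2=Q_0(p)$. By Lemma 2.4,
$$M_nQ_0(x_n)\ge2\rho^2. \tag{3.5}$$

For all $x,y\in X$, Cauchy–Schwarz gives
$$d^2(f(x),y)-d^2(f(x),x)\le d^2(f(p),y)-d^2(f(p),x)+2\kappa\,d(x,p)d(x,y). \tag{3.6}$$
Put
$$Q_p=d^2(\cdot,p),\qquad b(x)=d^2(f(p),p)+d^2(x,p)-d^2(f(p),x).$$
Taking $y=p$ in (3.6), we obtain
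$$\Psi_{Q_p}(x)\le b(x)-2(1-\kappa)d^2(x,p). \tag{3.7}$$

**Step 2: $\rho=0$.** In case (i), bound the last term of (3.6) by $2\kappa^2d^2(x,p)+\frac12d^2(x,y)$. Setting $y=x_k$ and applying $M_k$ gives
$$\Psi_{Q_0}(x)\le Q_0(f(p))-d^2(f(p),x)+2\kappa^2d^2(x,p)-\tfrac12Q_0(x).$$
Now set $x=x_n$ and apply $M_n$. The first two terms cancel, so (3.4) and (3.5) give
$$0\le(2\kappa^2-1)\rho^2.$$

In case (ii), the closure of the orbit is compact by the Hopf–Rinow theorem. On continuous functions on this set, $M$ is integration against a probability measure $\nu$. By (3.4), Fubini's theorem and (3.5),
$$0\le M_n\Psi_{Q_0}(x_n)=\iint\Big[\langle\overrightarrow{f(x)f(y)},\overrightarrow{xy}\rangle-d^2(x,y)\Big]d\nu\,d\nu\le-2(1-\kappa)\rho^2 .$$

In case (iii), $M_nd(y_n,Ty_n)=0$, so $Q_0(Tp)\le Q_0(p)$. Thus $Tp=p$, the point $p$ is a zero, and $Q_p$ is admissible. Lemma 2.4 gives
$$M_nb(x_n)=d^2(f(p),p)+\rho^2-Q_0(f(p))\le0.$$
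Hence (3.4) and (3.7) give $0\le-2(1-\kappa)\rho^2$.

In each case $\rho=0$.

**Step 3: convergence.** We now have $M_nd(x_n,p)=0$. In particular $Q_p=Q_0$ is admissible. Since $\Psi_Q$ is Lipschitz on bounded sets, (3.4) gives $\Psi_Q(p)\ge0$ for every admissible $Q$. If $Q=\mu_kd^2(\cdot,q_k)$, this says
$$\mu_kb(q_k)\le0. \tag{3.8}$$
In particular $b(z)\le0$ for every zero $z$, which is (3.3).

Let $\varepsilon>0$. There is $\sigma>0$ such that $r_n<\sigma$ implies $b(x_n)\le\varepsilon$. Otherwise we could choose indices $n_k$ with $r_{n_k}\to0$ and $b(x_{n_k})>\varepsilon$, and the mean $(a_n)\mapsto\lim_{k\to\mathcal U}a_{n_k}$ would contradict (3.8).

Since $b(x_n)$ is bounded and $\alpha_n\to0$, it follows that $\alpha_nb(x_n)-r_n^2/4\le\varepsilon\alpha_n$ for all large $n$. By (3.2) and (3.7),
$$d^2(x_{n+1},p)\le(1-2(1-\kappa)\alpha_n)d^2(x_n,p)+2\varepsilon\alpha_n$$
for all large $n$. Condition $C2$ gives $\limsup_n d^2(x_n,p)\le\varepsilon/(1-\kappa)$. Thus $x_n\to p$.

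Admissibility of $Q_p$ gives $r_n\le d(x_n,p)$. Therefore $y_n\to p$ and $\|y_n^*\|\to0$, so $p$ is a zero if $A$ is closed at zero. The inequality $b(z)\le0$ then shows that $p$ is the unique zero nearest to $f(p)$. If another zero $p'$ satisfies (3.3), adding the two inequalities gives
$$d^2(p,p')\le\langle\overrightarrow{f(p)f(p')},\overrightarrow{pp'}\rangle\le\kappa\, d^2(p,p'),$$
so $p'=p$. $\square$

The range condition implies (iii): take $T=J_1^A$ and use (2.3) with $x=q$. Thus Theorem 3.2 also contains the known result for all $\kappa<1$ under that condition.

### 3.2 A Hadamard space with two orthants

Let $S$ be the closed planar sector spanned by unit vectors $u,e$ at angle $\pi/3$. Suppose $Z$ is a Hadamard space with closed convex subsets $K,E$, both containing a base point $o$. Define
$$Z^+=(Z\times\mathbb R_+e)\ \cup_{K\times\mathbb R_+e}\ (K\times S),\qquad K^+=K\times\mathbb R_+u,\qquad E^+=E\times\mathbb R_+e .$$
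By Theorem 2.1, $Z^+$ is a Hadamard space containing $Z=Z\times\{0\}$ isometrically. The sets $K^+$ and $E^+$ are closed and convex and carry their product metrics. For $w\in Z$ and $(k_0,\xi)\in K\times S$,
$$d(w,(k_0,\xi))=\inf_{k\in K,\ \sigma\ge0}\Big(\sqrt{d^2(w,k)+\sigma^2}+\sqrt{d^2(k,k_0)+|\xi-\sigma e|^2}\Big). \tag{3.9}$$

Start with $Z=K=E=\{o\}$ and perform this operation at steps $1,2,\dots$. Complete the resulting union, and take the closures of the unions of the sets $K$ and of the sets $E$. Then perform the operation once more, calling this step $\infty$.

Denote the final triple by $(Y,K,E)$. Let $u_i=(o,u)$ and $e_i=(o,e)$ be the points added at step $i$. They span a flat convex sector $S_i$. Both $K$ and $E$ are isometric to the positive orthant of $\ell^2(\mathbb N\cup\{\infty\})$, with unit vectors $u_i$ and $e_i$ respectively. Linear combinations below are taken within $K$, $E$ or $S_i$.

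**Lemma 3.3.** Let $i<j\le\infty$, let $s,t\in[0,1]$ and let $c\ge0$. Put
$$w=(1-t)u_i+tc\,e_i,\qquad q=(1-s)u_i+su_j.$$
Then $P_Kw=(1-t+tc/2)u_i$ and
$$\langle\overrightarrow{wu_i},\overrightarrow{u_iq}\rangle\ge st\Big(\frac{5c}4-1\Big). \tag{3.10}$$

*Proof.* In $S_i$, the components of $w$ parallel and perpendicular to $u_i$ are
$$a=1-t+tc/2,\qquad \beta=\sqrt3\,tc/2.$$
Immediately after step $i$, the distance from $w$ to the current set $K$ is $\beta$, attained at $au_i$. By (3.9), later steps do not decrease this distance. Neither does taking a closure. This proves the first assertion.

Let $K'$ be the set $K$ just before step $j$. By (2.2),
$$d^2(w,k)\ge\beta^2+|k-au_i|^2\qquad(k\in K').$$
Apply (3.9) to $q=((1-s)u_i,su)$, using $|su-\sigma e|^2=3s^2/4+(s/2-\sigma)^2$. The two square roots are at least the Euclidean norms of
$$\big(\beta,\ |k-au_i|,\ \sigma\big)\quad\text{and}\quad\big(\tfrac{\sqrt3}2s,\ |k-(1-s)u_i|,\ \tfrac s2-\sigma\big).$$
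The triangle inequality therefore gives
$$d^2(w,q)\ge\big(\beta+\tfrac{\sqrt3}2s\big)^2+(a-1+s)^2+\tfrac{s^2}4 .$$
Subtracting $d^2(w,u_i)=\beta^2+(a-1)^2$ and $d^2(u_i,q)=2s^2$, we get
$$2\langle\overrightarrow{wu_i},\overrightarrow{u_iq}\rangle\ge s\big(\sqrt3\beta+2a-2\big)=st\Big(\frac{5c}2-2\Big).\qquad\square$$

Let $\iota:K\to E$ be the isometry matching coordinates, and define
$$h(x)=\kappa\,\iota(P_Kx).$$
This is a $\kappa$-contraction of $Y$, with $h(o)=o$ and $h(u_i)=\kappa e_i$.

For $\kappa>4/5$, Lemma 3.3 says that $u_i$ satisfies the variational inequality for $h$ strictly against every later point $u_j$. Nevertheless, these points are pairwise at distance $\sqrt2$. We now make an orbit follow this configuration.

### 3.3 Divergence

Put $t_n=\lambda_n/\alpha_{n-1}$ for $n\ge2$. Conditions $C1$ and $C3$ imply $t_n\to\infty$. We assume in addition:

$C4$: there is $B>0$ such that $t_{n+1}\le\exp(B\alpha_n)\,t_n$ for all $n\ge2$.

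Conditions $C1$–$C4$ hold for $\alpha_n=(n+1)^{-a}$ and $\lambda_n=\lambda n^b$ whenever $0<a\le1$, $b\ge0$ and $\lambda>0$. One may take $B=2(a+b)$.

**Theorem 3.4.** Let $4/5<\kappa<1$, and let $(\alpha_n)$ and $(\lambda_n)$ satisfy $C1$–$C4$. There exist a separable Hadamard space $X$, a $\kappa$-contraction $f$, a Lipschitz function $g:X\to\mathbb R$ attaining its minimum, and a bounded sequence $(x_n)$ with the following properties.

(a) The sequence $(x_n)$ is an orbit for $\partial g$ and for every monotone extension of $\partial g$, including the maximal ones.

(b) No subsequence of $(x_n)$ converges strongly.

(c) The sequence $\Delta$-converges to a point that is not a zero of any of these operators.

Here $\Delta$-convergence to a point means that this point is the asymptotic center of every subsequence.

*Proof.* Put
$$\eta=5\kappa/4-1\in(0,1/4),\qquad H=8\exp(2B),$$
and fix an integer $L\ge3+12H/\eta$. Let $X=Y^L$ and $f=h\times\dots\times h$. Superscripts denote the $L$ coordinates.

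Let $v_0=(u_1,\dots,u_1)$. Obtain $v_k$ from $v_{k-1}$ by changing coordinate $k$ modulo $L$ from its current value $u_i$ to $u_{i+1}$. Let $\gamma:[0,\infty)\to K^L$ be the polygonal path with $\gamma(k)=v_k$ and constant speed $\sqrt2$. Also set $\gamma(\infty)=(u_\infty,\dots,u_\infty)$.

We will choose points $y_n=\gamma(s_n)$ and put
$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)y_n .$$
The indices are divided into stages. Stage $0$ consists of $1\le n\le n_0$, and there $s_n=0$. For $k\ge1$, stage $k$ consists of $n_{k-1}<n\le n_k$, and there $s_n\in[k-1,k]$. During stage $k\ge0$, coordinate $k$ modulo $L$ is called *active* and the others *passive*.

For every $n$ we will have a number $a_n>0$ with two properties. First, for every coordinate $l$,
$$d(x_n^l,y_n^l)\le2Ha_n. \tag{3.11}$$
Second, for every passive coordinate $l$, with $y_n^l=u_i$,
$$\langle\overrightarrow{x_n^lu_i},\overrightarrow{u_iq}\rangle\ge\tfrac12\eta a_ns
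\quad\text{if }q=(1-s)u_i+su_j,\ \ i<j\le\infty,\ \ s\in[0,1]. \tag{3.12}$$

**Step 1: stage $0$.** Choose $N$ such that $\alpha_n\le\eta/(6H)$ for $n\ge N$. Let every coordinate of $x_1$ be $\theta_1u_1$. As long as $y_n=v_0$, Lemma 3.3 gives
$$x_{n+1}^l=(1-\alpha_n)u_1+\alpha_n\kappa\theta_ne_1,\qquad \theta_{n+1}=1-\alpha_n+\tfrac12\alpha_n\kappa\theta_n,$$
where $P_Kx_n^l=\theta_nu_1$.

Choose $\theta_1>1$ so large that $\theta_n\ge1$ for $n\le N$. For $n>N$ we have $\theta_n\ge1-\alpha_{n-1}\ge1-\eta/48$. Hence
$$5\kappa\theta_n/4-1\ge\tfrac12\eta\max\{1,\theta_n\}\qquad\text{for all }n.$$
Also $|u-\kappa\theta_ne|\le\max\{1,\theta_n\}$. Together with (3.10), this proves (3.11) and (3.12) for $n\ge2$, with $a_n=\alpha_{n-1}\max\{1,\theta_{n-1}\}$. For $n=1$ they hold with $a_1=\theta_1-1$, by a computation in the Euclidean orthant $K$.

The sequence $(\theta_n)$ is bounded, so continuing this rule gives $x_n\to v_0$. End the stage at an index $n_0>N$ with $d(x_{n_0}^l,u_1)\le\eta/3$.

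From then on, all coordinates stay in the ball of radius $2$ about $o$. Indeed, this ball is convex, is invariant under $h$, and contains all coordinates of $\gamma$, which have norm at most $1$. Consequently
$$d(x_n^l,y_{n-1}^l)\le3\alpha_{n-1}\qquad(n>n_0). \tag{3.13}$$
Put $a_n=\alpha_{n-1}$ for $n>n_0$.

**Step 2: stage $k\ge1$.** Suppose stage $k-1$ has ended with $s_{n_{k-1}}=k-1$. Choose $\delta_k>0$, with $\delta_k\le\delta_{k-1}/2$ if $k\ge2$, so small that
$$\delta_kt_{n_{k-1}+1}<8,\qquad 4\lambda_n\delta_k\le\eta a_n\quad(n\le n_{k-1}). \tag{3.14}$$
During stage $k$, let $s_n$ minimize
$$s\longmapsto\tfrac12d^2(x_n,\gamma(s))-\lambda_n\delta_ks\qquad\text{on }[k-1,k].$$
Since $\gamma$ is geodesic on this interval, minimality and (2.1) give
$$\langle\overrightarrow{x_ny_n},\overrightarrow{y_n\gamma(s)}\rangle\ge\lambda_n\delta_k(s-s_n)\qquad(k-1\le s\le k). \tag{3.15}$$

We next estimate the steps. On $[k-1,k]$ we have $\frac12d^2(y_{n-1},\gamma(s))=(s-s_{n-1})^2$. By (3.13) and Cauchy–Schwarz in the active coordinate, the function
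$$s\longmapsto\tfrac12d^2(x_n,\gamma(s))-(s-s_{n-1})^2$$
is $6\alpha_{n-1}$-Lipschitz. With $\tau_n=\delta_kt_n$, the one-sided optimality conditions give
$$\begin{aligned}
s_n<k&\ \Longrightarrow\ s_n-s_{n-1}\ge\alpha_{n-1}(\tau_n/2-3),\\
s_n>k-1&\ \Longrightarrow\ s_n-s_{n-1}\le\alpha_{n-1}(\tau_n/2+3).
\end{aligned} \tag{3.16}$$
Thus, whenever $\tau_n\ge8$,
$$s_n\ge\min\{k,\ s_{n-1}+\alpha_{n-1}\}. \tag{3.17}$$
Since $t_n\to\infty$ and $\sum\alpha_n=\infty$, continuing this rule gives $s_n=k$ for all large $n$. End the stage at an index $n_k>n_{k-1}$ such that $s_{n_k}=k$ and
$$\delta_kt_n\ge3H\sqrt L\qquad\text{for all }n>n_k. \tag{3.18}$$

We claim that throughout the stage
$$|s_n-s_{n-1}|\le H\alpha_{n-1}. \tag{3.19}$$
If $\tau_n<H$, this follows from (3.16). If $\tau_n\ge H$, let $m<n$ be the last earlier index of the stage with $\tau_m<8$. It exists by (3.14). Condition $C4$ gives
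$$8\exp(2B)\le\tau_n<8\exp\Big(B\sum_{j=m}^{n-1}\alpha_j\Big).$$
Hence $\sum_{j=m}^{n-2}\alpha_j>1$. Applying (3.17) at the indices $m+1,\dots,n$ gives $s_{n-1}=s_n=k$. This proves (3.19).

Now (3.11) follows from (3.13) and (3.19), because $3+\sqrt2H\le2H$.

To prove (3.12), consider a passive coordinate, so that $y_n^l=y_{n-1}^l=u_i$. We have $d(x_{n-1}^l,u_i)\le\eta/3$, either by the choice of $n_0$ or by (3.11) at the preceding index. Convexity of the metric shows that $x_n^l$ is within $\alpha_{n-1}\eta/3$ of
$$(1-\alpha_{n-1})u_i+\alpha_{n-1}\kappa e_i.$$
By (3.10) and Cauchy–Schwarz, the left side of (3.12) is at least
$$\alpha_{n-1}s\Big(\eta-\frac{\sqrt2\,\eta}{3}\Big)\ge\tfrac12\eta\alpha_{n-1}s.$$
This completes the recursive construction.

**Step 3: a subgradient inequality.** Let $G:[0,\infty]\to[0,\infty)$ be the continuous function with slope $-\delta_k$ on $[k-1,k]$ and $G(\infty)=0$. We prove that, for all $n$ and all $s\in[0,\infty]$,
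$$\langle\overrightarrow{x_ny_n},\overrightarrow{y_n\gamma(s)}\rangle\ge\lambda_n\big(G(s_n)-G(s)\big). \tag{3.20}$$
Let $n$ belong to stage $k$. For $k\ge1$ and $s\in[k-1,k]$, this is (3.15). For $k=s=0$ it is trivial.

Suppose $0\le s<k-1$. By (3.11), and by (3.18) for stage $k-1$,
$$\sqrt2\,d(x_n,y_n)\le3H\sqrt L\,\alpha_{n-1}\le\lambda_n\delta_{k-1}.$$
Therefore
$$\langle\overrightarrow{x_ny_n},\overrightarrow{v_{k-1}\gamma(s)}\rangle\ge-\lambda_n\delta_{k-1}(k-1-s)\ge\lambda_n\big(G(k-1)-G(s)\big).$$
Adding (3.20) at the parameter $k-1$ settles this case.

Now suppose $s>k$. We claim that
$$\langle\overrightarrow{x_ny_n},\overrightarrow{v_k\gamma(s)}\rangle\ge\tfrac12\eta a_n\min\{s-k,1\}. \tag{3.21}$$
If $s\le k+L-1$, only passive coordinates move between $v_k$ and $\gamma(s)$. Each traverses a fraction of a single edge, and these fractions sum to $s-k$. Summing (3.12) gives (3.21).

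If $s>k+L-1$, including $s=\infty$, every passive coordinate has advanced, and at most one coordinate lies in the interior of an edge. By (3.12), at least $L-2$ coordinates each contribute at least $\eta a_n/2$. By (3.11), each remaining coordinate contributes at least $-2\sqrt2Ha_n\ge-3Ha_n$. The total is at least
$$\big((L-2)\eta/2-6H\big)a_n\ge\eta a_n/2.$$
This proves (3.21).

Since $\delta_{j+1}\le\delta_j/2$, condition (3.14) for $\delta_{k+1}$ gives
$$\lambda_n\big(G(k)-G(s)\big)\le2\lambda_n\delta_{k+1}\min\{s-k,1\}\le\tfrac12\eta a_n\min\{s-k,1\}.$$
Adding (3.21) to (3.20) at the parameter $k$ completes the proof of (3.20).

**Step 4: the operator.** Define
$$g(x)=\max\Big\{0,\ \sup_n\Big[G(s_n)+\lambda_n^{-1}\langle\overrightarrow{y_nx_n},\overrightarrow{y_nx}\rangle\Big]\Big\}.$$
By (3.20), $g(\gamma(s))\le G(s)$ for every $s\in[0,\infty]$. Hence
$$g(y_n)=G(s_n),\qquad g(\gamma(\infty))=0=\min g.$$
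The $n$-th function in the supremum is Lipschitz with constant $d(x_n,y_n)/\lambda_n$, and these constants are bounded. Thus $g$ is finite and Lipschitz.

The definition of $g$ and the equality $g(y_n)=G(s_n)$ show that
$$[\lambda_n^{-1}\overrightarrow{y_nx_n}]\in\partial g(y_n).$$
Therefore $y_n=J^A_{\lambda_n}x_n$ for every monotone operator $A$ containing $\partial g$. Maximal such operators exist by Zorn's lemma. This proves (a).

We have $s_n\to\infty$ and $d(x_n,y_n)\to0$. In the Hilbert space containing the orthant $K^L$, the points $y_n$ converge weakly to $O=(o,\dots,o)$ and satisfy $|y_n|^2\ge L/2$. This proves (b).

For $x\in X$, put $x'=P_{K^L}x$. By (2.2) and weak convergence,
$$d^2(x,y_n)\ge d^2(x,x')+|x'|^2+|y_n|^2+o(1).$$
So $O$ is the asymptotic center of every subsequence of $(y_n)$, and hence of $(x_n)$. If $O$ were a zero of $A$, then $f(O)=O$, (3.1) and $C2$ would give $x_n\to O$. This contradicts (b) and proves (c). $\square$

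## 4 Applications

Let $\kappa_*$ be the supremum of the numbers $\kappa\in(0,1)$ with the following property. For every Hadamard space, every maximal monotone operator with a zero, every $\kappa$-contraction and all parameters satisfying $C1$–$C3$, every orbit converges strongly to a zero.

**Theorem 4.1.** We have
$$\frac1{\sqrt2}\le\kappa_*\le\frac45 .$$
The corresponding supremum over Hilbert spaces, or over locally compact Hadamard spaces, equals $1$.

*Proof.* Maximal monotone operators are closed at zero, so the two bounds follow from Theorems 3.2(i) and 3.4. In Hilbert spaces, Minty's theorem allows us to apply Theorem 3.2(iii). In locally compact spaces, Theorem 3.2(ii) applies. $\square$

The minimization theorem [7, Theorem 4.3] assumes that the objective is convex. Convexity can be replaced by the existence of the iterates when $\kappa<1/\sqrt2$, but not when $\kappa>4/5$.

**Theorem 4.2.** Let $g$ be a proper lower semicontinuous function on a Hadamard space, with $\operatorname{Argmin}g\ne\emptyset$. Let $f$ be a $\kappa$-contraction with $\kappa<1/\sqrt2$, and assume $C1$–$C3$. Then every orbit for $\partial g$ converges strongly to the unique $p\in\operatorname{Argmin}g$ satisfying
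$$\langle\overrightarrow{pf(p)},\overrightarrow{zp}\rangle\ge0\qquad(z\in\operatorname{Argmin}g).$$
For each $\kappa\in(4/5,1)$, the corresponding statement is false, even for Lipschitz $g$.

*Proof.* The operator $\partial g$ is monotone and closed at zero. Apply Theorems 3.2(i) and 3.4. $\square$

**Example 4.3.** The parameters $\alpha_n=1/(n+1)$ and $\lambda_n=n$ used in [7, Example 4.4] give $t_n=n^2$ and satisfy $C4$ with $B=4$. With these parameters and $\kappa=0.7$, every orbit of a monotone operator with a zero converges. With $\kappa=0.81$, Theorem 3.4 gives a bounded orbit with no convergent subsequence. Both statements remain true for $\lambda_n\equiv1$.

Finally, the conclusion of [7, Theorem 4.8] holds for every contraction, provided the sequence appearing in it exists.

**Theorem 4.4.** Let $T$ be a nonexpansive self-map of a Hadamard space with nonempty fixed point set $F(T)$, and put $Az=[\overrightarrow{(Tz)z}]$. Let $f$ be any contraction and assume $C1$–$C3$. Then every orbit converges strongly to the point $p=P_{F(T)}f(p)$.

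*Proof.* The operator $A$ is monotone by Cauchy–Schwarz, and $\|Az\|=d(z,Tz)$. Hence $A^{-1}(0)=F(T)$, the operator is closed at zero, and Theorem 3.2(iii) applies. $\square$

**Remark 4.5.** We have not determined $\kappa_*$. For general Hadamard spaces and maximal monotone operators, the range $1/\sqrt2\le\kappa\le4/5$ remains open.

## References

[1] B. Ahmadi Kakavandi and M. Amini, *Duality and subdifferential for convex functions on complete CAT(0) metric spaces*, Nonlinear Anal. **73** (2010), 3450–3455.

[2] I.D. Berg and I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces*, Geom. Dedicata **133** (2008), 195–218.

[3] M.R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

[4] P. Chaipunya, *On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers*, arXiv:2610.25080.

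[5] R. Espínola and A. Fernández-León, *CAT(k)-spaces, weak convergence and fixed points*, J. Math. Anal. Appl. **353** (2009), 410–427.

[6] P. Firmino and L. Leuştean, *Quantitative results on a generalized viscosity approximation method*, arXiv:2512.09968.

[7] M.T. Heydari, A. Khadem and S. Ranjbar, *Viscosity approximation method for monotone operators in Hadamard spaces*, Int. J. Nonlinear Anal. Appl. **13** (2022), no. 2, 1023–1032.

[8] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory **106** (2000), 226–240.

[9] H. Khatibzadeh and S. Ranjbar, *Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces*, J. Aust. Math. Soc. **103** (2017), 70–90.

[10] U. Kohlenbach and P. Pinto, *Quantitative translations for viscosity approximation methods in hyperbolic spaces*, arXiv:2102.03981.

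[11] A. Lytchak and A. Petrunin, *Weak topology on CAT(0) spaces*, arXiv:2107.09295.

[12] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[13] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[14] S. Ranjbar and H. Khatibzadeh, *Strong and Δ-convergence to a zero of a monotone operator in CAT(0) spaces*, Mediterr. J. Math. **14** (2017), no. 2.

[15] S. Saejung, *Halpern's iteration in CAT(0) spaces*, Fixed Point Theory Appl. **2010**, Article 471781.

[16] A. Sipoş, *Abstract strongly convergent variants of the proximal point algorithm*, arXiv:2108.13994.

[17] T. Suzuki, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. **325** (2007), 342–352.

[18] W. Takahashi, *Viscosity approximation methods for resolvents of accretive operators in Banach spaces*, J. Fixed Point Theory Appl. **1** (2007), 135–147.
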